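\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Ex{\mathbf{E}}
\def\TT{\mathbb{T}}
\def\KK{\mathbb{K}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cT{\mathcal{T}}
\def\dd{\,{\rm d}}

\begin{document}
\title{Poisson Source Localization on the Plane.\\
Optimal Placement of Detectors in the Cusp Case.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source on the plane is observed by $k\geq3$ identical detectors of Poisson
signals, whose fronts have a cusp of order $\kappa\in(0,\frac12)$. We ask where
the detectors should stand. For smooth fronts and $k\geq4$ a continuum of
configurations is optimal, among them the regular polygon. We show that a cusp
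singles out the configuration in which consecutive lines from the source to
the detectors meet at the angle $\pi/k$. It is the unique minimizer of the limit
mean square error of the Bayes estimator for all $k$ when $\kappa$ is close to
$\frac12$, and of the limit posterior entropy for every $\kappa$ when $k$ is
large. For all $\kappa$ and $k$ it alone gives the best exponent in the
probability of large errors.
\end{abstract}

\noindent\textbf{Key words}: Poisson source, sensor placement, optimal design,
Bayes estimators, cusp-type singularity, fractional Brownian motion.

\section{Introduction}

Let a source at an unknown point $\vartheta_0\in\Theta\subset\mathbb R^2$ start
to emit at time $0$. Its signal travels with known speed $\nu$ and reaches the
detector placed at $\vartheta_j$ at time
$\tau_j=\|\vartheta_j-\vartheta_0\|/\nu$, $j=1,\dots,k$. The detectors record
independent Poisson processes on $[0,T]$ with intensities
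\begin{align*}
n\lambda(t-\tau_j)\min\Bigl\{1,\Bigl(\frac{(t-\tau_j)_+}{\delta}\Bigr)^{\kappa}\Bigr\}
+n\lambda_0 ,\qquad n\to\infty .
\end{align*}
The estimation of $\vartheta_0$ was studied in \cite{CK} for smooth fronts, in
\cite{FKT} for jumps, and by Chernoyarov, Dachian and Kutoyants \cite{CDK} for
cusps, that is, for $0<\kappa<\frac12$. Later works allow an unknown time of
emission \cite{CDFK1} and two sources \cite{CDFK2}. In all of them the detectors
are given, and their geometry is only required to make the source identifiable.
Here we ask which geometry is the best. As usual in nonlinear design, the answer
refers to a nominal position $\vartheta_0$.

Denote by $m_j=(\cos\alpha_j,\sin\alpha_j)$ the direction from the source to the
$j$-th detector. For smooth signals and equally informative detectors the Fisher
matrix is proportional to $\sum m_jm_j^\top$. Both the limit mean square error
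and the limit posterior entropy are then minimal if and only if
\begin{align}\label{tight}
\sum_{j=1}^k e^{2i\alpha_j}=0,
\end{align}
see \cite{MB,BF,ZCL}. For $k\geq4$ this condition leaves much freedom. For
example, any two perpendicular pairs of directions satisfy it, so that
\begin{align*}
{\bf a})\ \ 0^\circ,\,90^\circ,\,180^\circ,\,270^\circ\qquad\text{and}\qquad
{\bf b})\ \ 0^\circ,\,45^\circ,\,90^\circ,\,135^\circ
\end{align*}
are equally good. Our results show that a cusp breaks this tie in favor of
{\bf b}).

In the cusp case the Fisher information is infinite, and the limit risk is a
functional of $k$ fractional Brownian motions for which no closed form is known.
The closest work we know is that of Lin, Martin and Yang \cite{LMY}. They choose
designs for non-regular regression by maximizing a Hellinger information, which
governs a lower bound on the risk. In Theorems \ref{T1} and \ref{T2} below we
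minimize the limit risks themselves. Theorem \ref{T3} shows that in our model
their criterion is the exact exponent of large errors, and finds its maximizer.

Several tools are borrowed. The shift identity in Lemma \ref{L1} is familiar from
the study of Pitman estimators and Pickands constants \cite{NKL,DY}.
Lemma \ref{L2} is the Gaussian interpolation of spin glass theory \cite{Pa}. The
resulting first derivative and convexity of the entropy are versions of results
on Gaussian channels \cite{GSV,PP}, and the second derivative has the form of a
distance covariance \cite{SR}. Lemma \ref{L5} is a quantitative form of the known
energy minimality of equally spaced points. It combines the linear programming
method of \cite{CKu} with Watson's identity \cite{Wa}.

\section{Main result}

Put $p=2\kappa+1$ and $H=p/2$.

\bigskip
Conditions $\mathscr C$.

$\mathscr C_1$. {\it The set $\Theta$ is bounded, open and convex. For all
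$\vartheta_0$ in its closure and all $j$ we have $0<\tau_j<T$.}

$\mathscr C_2$. {\it The constants $\kappa\in(0,\frac12)$, $\delta\in(0,T)$,
$\lambda_0>0$ and the positive function $\lambda\in C^1$ are known and are the
same for all detectors.}

$\mathscr C_3$. {\it No line contains all the detectors.}

\bigskip
Let $\tilde\vartheta_n$ be the Bayes estimator (BE) for the quadratic loss and a
positive continuous prior density. By \cite[Theorem 1]{CDK}, under these
conditions $n^{1/p}(\tilde\vartheta_n-\vartheta_0)$ converges in law, with all
moments, to $\nu\int uZ^*(u)\dd u/\int Z^*(u)\dd u$, where
\begin{align*}
\ln Z^*(u)=\sum_{j=1}^k\Bigl[\Lambda W_j^H(\langle m_j,u\rangle)
-\frac{\Lambda^2}{2}|\langle m_j,u\rangle|^p\Bigr].
\end{align*}
Here the $W_j^H$ are independent two-sided fractional Brownian motions of Hurst
index $H$, and $\Lambda>0$ depends only on $\kappa,\delta,\lambda_0,\lambda(0)$.
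Moreover, the BE attains the local asymptotic minimax bound for the quadratic
loss. Thus only the lines spanned by the $m_j$ matter.

We describe lines by doubled angles. Let $\TT=\mathbb R/2\pi\mathbb Z$, with
Lebesgue measure normalized to mass one. For $u=\|u\|(\cos\alpha,\sin\alpha)$
put $x(u)=2\alpha\in\TT$. A {\it design} is a probability measure $\mu$ on $\TT$
which is not a point mass. A {\it $k$-network} is a design equal to the empirical
measure of $k$ points $x_j=2\alpha_j$, not necessarily distinct. It is
{\it equiangular} if it is a rotation of the uniform measure $\mu_k$ on the
points $2\pi j/k$. The uniform measure on $\TT$ is denoted by $\mu_\infty$. A
regular polygon of detectors centered at the source gives $\mu_k$ for odd $k$,
but $\mu_{k/2}$ for even $k$.

Introduce
\begin{align*}
a_p&=\int_\TT|\cos(x/2)|^p\dd x,&\sigma(x)&=a_p^{-1}|\cos(x/2)|^p,\\
f&=f_\mu=\sigma*\mu,&\gamma(u)&=\|u\|^pf(x(u)).
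\end{align*}
We write $f_k=f_{\mu_k}$ and note that $f_{\mu_\infty}=1$. The Fourier
coefficients of $\sigma$ are $\sigma_0=1$ and, for $l\geq1$,
\begin{align}\label{sig}
\sigma_{\pm l}=(-1)^{l-1}B\,\frac{\Gamma(l-H)}{\Gamma(l+1+H)},\qquad
B=\frac{\Gamma(1+H)^2\sin\pi H}{\pi}.
\end{align}
Let $J$ be a continuous centered Gaussian field on $\mathbb R^2$ with $J(0)=0$
and $\Ex(J(u)-J(v))^2=\gamma(u-v)$, and let
\begin{align*}
Z(u)=e^{J(u)-\gamma(u)/2},\qquad q(u)=\frac{Z(u)}{\int Z(v)\dd v}.
\end{align*}
For a $k$-network, $Z^*(u)$ has the law of $Z((\Lambda^2a_pk)^{1/p}u)$. Hence $q$
is the limit posterior density in the unit of length
$\ell_n=\nu(\Lambda^2a_pkn)^{-1/p}$, which is the same for all $k$-networks, and
\begin{align*}
\lim_{n\to\infty}\ell_n^{-2}\,\Ex_{\vartheta_0}\|\tilde\vartheta_n-\vartheta_0\|^2
=\cR(\mu):=\Ex\Bigl\|\int uq(u)\dd u\Bigr\|^2 .
\end{align*}
We also use three other characteristics of the limit posterior:
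\begin{align*}
\cS(\mu)&=-\Ex\int q(u)\ln q(u)\dd u,\qquad \cM(\mu)=\Ex\int\|u\|^pq(u)\dd u,\\
\cP_r(\mu)&=\Ex\inf_z\int_{\|u-z\|>r}q(u)\dd u .
\end{align*}
The entropy $\cS$ is Lindley's design criterion \cite{Li}. The quantity $\cM$ is
the $p$-th posterior moment about the true position, and $\cP_r$ is the Bayes
probability of missing the source by more than $r$. All four criteria are
invariant under rotations of $\mu$.

\begin{theorem}\label{T1}
There is $\kappa_0<\frac12$ such that for every $\kappa\in(\kappa_0,\frac12)$,
every $k\geq3$ and every $k$-network $\mu$ which is not equiangular,
\begin{align*}
\cR(\mu)>\cR(\mu_k).
\end{align*}
The same holds for $\cS$ and $\cM$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\kappa\in(0,\frac12)$ be arbitrary.

{\rm(i)} The entropy $\cS$ is strictly convex on the set of designs. We have
$\cM(\mu_\infty)=8/p$ and, for every design $\mu\neq\mu_\infty$,
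\begin{align}\label{MS}
\cM(\mu)-\frac8p\geq4\bigl(\cS(\mu)-\cS(\mu_\infty)\bigr)>0 .
\end{align}
For every even $k\geq4$ the regular polygon is not optimal:
$\cS(\mu_{k/2})>\cS(\mu_k)$.

{\rm(ii)} There is $k_0=k_0(\kappa)$ such that for $k\geq k_0$ the minimizers of
$\cS$, and those of $\cM$, among the $k$-networks are exactly the equiangular
ones.

{\rm(iii)} With $q$ corresponding to $\mu_\infty$,
\begin{align*}
\lim_{k\to\infty}k^{4\kappa+4}\bigl(\cS(\mu_k)-\cS(\mu_\infty)\bigr)
=\frac{B^2}{8}\sum_{m\geq1}\frac1{m^{4\kappa+4}}\;\Ex\int\|u\|^{2p}q(u)\dd u .
\end{align*}
\end{theorem}

\begin{theorem}\label{T3}
For every $\kappa\in(0,\frac12)$ and every design $\mu$,
\begin{align*}
\lim_{r\to\infty}r^{-p}\ln\cP_r(\mu)=-2^{p-3}\min f_\mu .
\end{align*}
If $k\geq3$ and $\mu$ is a $k$-network which is not equiangular, then
$\min f_\mu<\min f_k$. In particular $\cP_r(\mu_k)/\cP_r(\mu)\to0$.
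\end{theorem}

\noindent{\bf Proof.} We regard the criteria as functionals of $f$ and expand
them near $f=1$. Lemmas \ref{L1}--\ref{L4} describe their second derivatives.
Lemma \ref{L5} shows that the corresponding quadratic energy is minimal at
$\mu_k$, with a definite margin. This margin tends to zero as $k\to\infty$ or
$\kappa\to\frac12$, so a small absolute error in the expansion would not be
enough. The main point, Lemma \ref{L6}, is that the {\it relative} error is small.

It is convenient to admit $p=2$ and arbitrary finite measures $\mu$. Let
$\KK_\varepsilon$ be the set of pairs $(p,f_\mu)$ with $1+\varepsilon\leq p\leq2$
and $\varepsilon\leq f_\mu\leq1/\varepsilon$. With uniform convergence of $f$,
this set is compact, since bounded sets of measures on $\TT$ are weakly
relatively compact. The constants $C,c>0$ in Lemmas \ref{L1}--\ref{L3} are
uniform on $\KK_\varepsilon$. The $L^s$ norm of a random variable is denoted by
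$|\cdot|_s$. Note the scaling relation
\begin{align}\label{scale}
Z_{tf}(\cdot)\overset{\rm law}{=}Z_f(t^{1/p}\,\cdot).
\end{align}

\begin{lemma}\label{L1}
The density $q$ is well defined, and for every measurable $G\geq0$
\begin{align}\label{shift}
\Ex\int q(v)\,G\bigl(q(v+\cdot)\bigr)\dd v=\Ex\,G(q).
\end{align}
For each $s\geq1$ and $\|v-v'\|\leq1$,
\begin{align}\label{dec}
|q(v)|_s\leq Ce^{-c\|v\|^p},\qquad
|q(v)-q(v')|_s\leq C\|v-v'\|^He^{-c\|v\|^p}.
\end{align}
The finite-dimensional laws of $q$ are continuous on $\KK_\varepsilon$.
\end{lemma}
{\bf Proof.} Put $V_v=\sup_{\|u-v\|\leq2}|\ln Z(u)-\ln Z(v)|$. On this disc
$|\gamma(u)-\gamma(v)|\leq C(1+\|v\|)^{p-1}\|u-v\|$. Since $J$ has stationary
increments, the Dudley and Borell inequalities give, for each $s$,
\begin{align}\label{osc}
|e^{V_v}|_s\leq Ce^{C\|v\|^{p-1}}.
\end{align}
Also $\Ex Z(v)^{1/2}=e^{-\gamma(v)/8}$. By the Cauchy--Schwarz inequality, the
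sum $\sum_{v\in\mathbb Z^2}(Z(v)e^{V_v})^{1/4}$ has finite mean, so that
$\int Z<\infty$ a.s. Further, $q(v)\leq e^{V_v}$ and $q(v)=Z(v)q(0)$, whence
$q(v)^s\leq Z(v)^{1/4}e^{V_0/4+sV_v}$. This gives the first bound in
\eqref{dec}. The second follows from H\"older's inequality and
\begin{align*}
|q(v)-q(v')|\leq\bigl(q(v)+q(v')\bigr)\,|\ln Z(v)-\ln Z(v')|.
\end{align*}

Under the measure $Z(v)\dd\mathbf P$ the field $J(u)$ acquires the mean
$\frac12(\gamma(u)+\gamma(v)-\gamma(u-v))$. Therefore $Z(v+\cdot)/Z(v)$ has the
original law of $Z$, and $q(v+\cdot)$ has that of $q$. Using $q(v)=Z(v)q(0)$ we
get $\Ex\,q(v)G(q(v+\cdot))=\Ex\,q(-v)G(q)$. Integration in $v$ gives
\eqref{shift}.

If $(p,f)$ converges in $\KK_\varepsilon$, the covariances converge, and by
Kolmogorov's criterion $Z$ converges in law locally uniformly. By \eqref{dec},
$\Ex\int_{\|u\|>L}q\to0$ uniformly as $L\to\infty$. The last assertion follows.
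\hfill$\square$

\medskip
Given $q$, let $u_1,u_2,\dots$ be independent with density $q$, and let $u_0=0$.
From now on $\Ex$ includes these variables. By \eqref{shift}, {\it the joint law
of the differences $u_a-u_b$ does not change if $u_0$ is replaced by one more
independent draw from $q$}. We use both descriptions. In particular the
differences are exchangeable in the indices $0,1,2,\dots$. Comparing
$\Ex\|u_1\|^2=\Ex\|u_1-u_2\|^2$ with
$\Ex\|u_1-u_2\|^2=2\Ex\|u_1\|^2-2\cR$, and applying \eqref{shift} to $\ln q(0)$,
we find
\begin{align}\label{rep}
\cR=\tfrac12\Ex\|u_0-u_1\|^2,\quad \cM=\Ex\|u_0-u_1\|^p,\quad
\cS=\Ex\ln\int Z(u)\dd u .
\end{align}
Here $\Ex\ln^2q(0)=\Ex\int q\ln^2q$ is bounded by \eqref{dec}. Thus Lemma
\ref{L1} implies that $\cR,\cM,\cS$ are finite and continuous on
$\KK_\varepsilon$.

For $\phi\in C(\TT)$ write
\begin{align*}
\phi_{ab}=\|u_a-u_b\|^p\,\phi\bigl(x(u_a-u_b)\bigr),\qquad
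\phi^\sharp=\phi_{01}-\phi_{02}-\phi_{13}+\phi_{23}.
\end{align*}
When all the $u_a$ are draws from $q$, we also use the centered kernel
$\bar\phi_{ab}=\phi_{ab}-A(u_a)-A(u_b)$, where
$A(u_a)=\Ex(\phi_{ab}\,|\,q,u_a)-\frac12\Ex(\phi_{ab}\,|\,q)$. It has zero
integral against $q$ in each variable.

\begin{lemma}\label{L2}
Let $(p,f)$ and $(p,f+\Delta)$ belong to $\KK_\varepsilon$. Let $F$ be a
continuous function of polynomial growth of the differences of $u_0,\dots,u_r$.
Along $f+t\Delta$, $0\leq t\leq1$, we have
\begin{align}\label{der}
\frac{{\rm d}}{{\rm d}t}\cS=-\frac14\Ex\Delta_{01},\qquad
\frac{{\rm d}}{{\rm d}t}\Ex F=-\frac12\Ex\Bigl[F\sum_{0\leq a<b\leq r}\bar\Delta_{ab}\Bigr].
\end{align}
\end{lemma}
{\bf Proof.} Take $u_0=0$ and realize the field as $\sqrt{1-t}\,J+\sqrt t\,J'$,
with $J,J'$ independent and corresponding to $f$ and $f+\Delta$. The derivative
of its covariance at $(u_a,u_b)$ is
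$N_{ab}=\frac12(\Delta_{0a}+\Delta_{0b}-\Delta_{ab})$. First restrict $Z$ to a
disc $\|u\|\leq L$. In the Gaussian integration by parts the diagonal terms
$N_{aa}$ cancel with the derivative of $-\gamma/2$. The derivative of
$\Ex\ln\int Z$ is then $-\frac12\Ex N_{12}$, and that of $\Ex F$ is
\begin{align*}
\Ex\,F\Bigl[\sum_{1\leq a<b\leq r}N_{ab}-r\sum_{a=1}^rN_{a,r+1}
+\frac{r(r+1)}2N_{r+1,r+2}\Bigr].
\end{align*}
Integrate in $t$ and let $L\to\infty$. This is legitimate because $\int Z$ is
monotone in $L$, while the moments of $\|u\|$ under the restricted density are at
most those under $q$, which have all moments by \eqref{dec}. The limit
derivatives are continuous in $t$ by Lemma \ref{L1}.

Exchangeability gives $\Ex N_{12}=\frac12\Ex\Delta_{01}$. Substituting $N_{ab}$
in the last display, and noting that $u_{r+1}$ and $u_{r+2}$ are
interchangeable, we obtain
\begin{align}\label{der2}
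-\frac12\Ex\,F\sum_{0\leq a<b\leq r}
\bigl(\Delta_{ab}-\Delta_{a,r+1}-\Delta_{b,r+2}+\Delta_{r+1,r+2}\bigr).
\end{align}
Now let $u_0$ be a draw from $q$ and integrate out $u_{r+1},u_{r+2}$.
\hfill$\square$

\medskip
Apply Lemma \ref{L2} twice to \eqref{rep}. For each $\cF\in\{\cS,\cM,\cR\}$ we
get a linear form $L_f$ and a bilinear form $Q_f$ on $C(\TT)$ such that
\begin{align*}
\frac{{\rm d}}{{\rm d}t}\cF(f+t\Delta)=L_{f+t\Delta}(\Delta),\qquad
\frac{{\rm d}}{{\rm d}t}L_{f+t\Delta}(\phi)=Q_{f+t\Delta}(\phi,\Delta).
\end{align*}
With $\Sigma_\chi=\sum_{0\leq a<b\leq3}\bar\chi_{ab}$, these forms are
\begin{align*}
L^\cS(\phi)&=-\tfrac14\Ex\,\phi_{01},&
Q^\cS(\phi,\chi)&=\tfrac18\Ex\,\phi_{01}\chi^\sharp=\tfrac18\Ex\,\bar\phi_{01}\bar\chi_{01},\\
L^\cM(\phi)&=-\tfrac12\Ex\|u_0-u_1\|^p\phi^\sharp,&
Q^\cM(\phi,\chi)&=\tfrac14\Ex\|u_0-u_1\|^p\phi^\sharp\Sigma_\chi,\\
L^\cR(\phi)&=-\tfrac14\Ex\|u_0-u_1\|^2\phi^\sharp,&
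Q^\cR(\phi,\chi)&=\tfrac18\Ex\|u_0-u_1\|^2\phi^\sharp\Sigma_\chi.
\end{align*}
Below $\|\cdot\|_*$ is the norm of the H\"older space $C^{1/2}$.

\begin{lemma}\label{L3}
Each of the three bilinear forms can be written as
\begin{align*}
Q_f(\phi,\chi)=\int w(x)\phi(x)\chi(x)\dd x+\iint K(x,y)\phi(x)\chi(y)\dd x\dd y,
\end{align*}
where $w$ and $K$ depend on $(p,f)\in\KK_\varepsilon$ continuously in the norm
$\|\cdot\|_*$.
\end{lemma}
{\bf Proof.} By \eqref{der2}, $Q_f$ is a fixed linear combination of terms
$\Ex\|u_1\|^s\phi_{ab}\chi_{cd}$, with $u_0=0$, $s\in\{0,p,2\}$ and indices at
most $5$. For $U=(u_1,\dots,u_5)$ put $h(U)=\|u_1\|^s\,\Ex\prod_aq(u_a)$. By
\eqref{dec},
\begin{align}\label{hol}
h(U)\leq Ce^{-c\|U\|},\quad
|h(U)-h(U')|\leq C\|U-U'\|^He^{-c\min(\|U\|,\|U'\|)}.
\end{align}
If $\{a,b\}\neq\{c,d\}$, complete $v=u_a-u_b$ and $v'=u_c-u_d$ to a linear system
of coordinates $(v,v',z)$. Pass to polar coordinates in $v,v'$ and integrate
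$\|v\|^p\|v'\|^ph$ over $z$ and over the two radii, adding up opposite
directions. The result is the contribution of this term to $K(x,y)$. A change of
the angles by $\eta$ preserves $\|(v,v',z)\|$ and moves $U$ by at most
$C\eta\|U\|$. So by \eqref{hol} the contribution is bounded in $C^H$. If
$\{a,b\}=\{c,d\}$, the same argument with one vector $v$ gives a contribution to
$w$.

By Lemma \ref{L1} and dominated convergence, the values of $w$ and $K$ are
continuous in $(p,f)$. Since $H\geq(1+\varepsilon)/2$, the Arzel\`a--Ascoli
theorem turns this into continuity in $C^{1/2}$. \hfill$\square$

\medskip
At $f=1$ the field $Z$ is isotropic. Then $L_1(\phi)$ is a multiple of
$\int\phi$, the function $w$ is constant, and $K$ is an even function of $x-y$.
Hence, by the Riemann--Lebesgue lemma,
\begin{align}\label{diag}
Q_1(\phi,\chi)=\sum_lw_l\,\hat\phi_l\overline{\hat\chi_l},\qquad
w_l=w_{-l}\in\mathbb R,\qquad \lim_{l\to\infty}w_l=w .
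\end{align}
For the entropy, $w=\frac18\Ex\|u_0-u_1\|^{2p}>0$. Denote by $\rho_l=w_l/w$ the
normalized eigenvalues of $Q_1^\cS$.

\begin{lemma}\label{L4}
{\rm(a)} $Q_f^\cS(\phi,\phi)>0$ for all $\phi\neq0$. In particular $\rho_l>0$.

{\rm(b)} $Q_1^\cM=8Q_1^\cS$. If $p=2$, then also $Q_1^\cR=4Q_1^\cS$.

{\rm(c)} If $p=2$, then $1-2\cdot4^{-l}\leq\rho_l\leq1$ for $l\geq1$.
\end{lemma}
{\bf Proof.} (a) Suppose that $\Ex\,\bar\phi_{01}^2=0$. As $q>0$ and the
functions involved are continuous, a.s.\
$\|u-v\|^p\phi(x(u-v))=A(u)+A(v)$ for all $u,v$. Taking $u=v$ gives $A=0$, and
so $\phi=0$.

(b) Put $\cT(\psi,\phi,\chi)=\Ex\,\psi_{01}\phi^\sharp\Sigma_\chi$. Since
$\Sigma_\chi$ is symmetric in the four indices,
$\cT=\frac14\Ex\,\psi^\sharp\phi^\sharp\Sigma_\chi$. The sums $\psi^\sharp$ and
$\phi^\sharp$ do not change if their terms are centered. A product of centered
kernels has zero mean whenever some index occurs only once. Therefore
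\begin{align*}
\cT(\psi,\phi,\chi)=\Ex\,\bar\psi_{01}\bar\phi_{01}\bar\chi_{01}
-2\,\Ex\,\bar\psi_{01}\bar\phi_{12}\bar\chi_{02},
\end{align*}
which is symmetric in $\psi,\phi,\chi$. By \eqref{scale},
$Q^\cS_{1+t}=(1+t)^{-2}Q^\cS_1$. Differentiating at $t=0$ by \eqref{der}, we get
$-\frac1{16}\cT(\phi,\chi,1)=-2Q_1^\cS(\phi,\chi)$. Thus
$Q_1^\cM(\phi,\chi)=\frac14\cT(1,\phi,\chi)=8Q_1^\cS(\phi,\chi)$. For $p=2$ we
have $Q^\cR=\frac12Q^\cM$.

(c) For $p=2$ and $f=1$ we have $J(u)=\langle\xi,u\rangle$ with
$\xi\sim\mathcal N(0,I)$, and $q$ is the density of $\mathcal N(\xi,I)$. The
vectors $u_0-u_1$ and $u_0-u_2$ are jointly Gaussian, with law
$\mathcal N(0,2I)$ and correlation $\frac12$. Let $\phi(x)=\sqrt2\cos lx$. Then
$\Ex\,\phi_{01}\phi_{23}=0$, and
\begin{align*}
\rho_l=1-2\,\Ex\,\phi_{01}\phi_{02}\big/\Ex\,\phi_{01}^2 .
\end{align*}
The function $\|u\|^2\cos2l\alpha$ is orthogonal to all polynomials of degree
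less than $2l$. By Mehler's formula the last ratio lies in $[0,2^{-2l}]$.
\hfill$\square$

\medskip
We turn to networks. Let $p<2$, $k\geq3$, and let $\mu$ be a $k$-network. Number
its points in increasing order, with $x_{j+k}=x_j+2\pi$. After a rotation,
\begin{align*}
x_j=\frac{2\pi j}k+\epsilon_j,\qquad\sum_{j=1}^k\epsilon_j=0,\qquad
D:=\frac1k\sum_{j=1}^k\epsilon_j^2 .
\end{align*}
The network is equiangular if and only if $D=0$. From $1-\cos y\leq y^2/2$ we get
\begin{align}\label{mk}
0\leq1-\mathop{\rm Re}\hat\mu_{mk}\leq\tfrac12m^2k^2D,\qquad
1-|\hat\mu_{mk}|^2\leq m^2k^2D .
\end{align}
By \eqref{sig}, $|\sigma_l|$ decreases in $l\geq1$, and uniformly in $p$, $k$ and
$m\geq1$
\begin{align}\label{sg}
|\sigma_k|\leq C\sin(\pi H)\,k^{-1-p},\qquad|\sigma_{mk}|\leq Cm^{-1-p}|\sigma_k|.
\end{align}
For a summable sequence $(s_l)_{l\geq1}$ define the excess energy
\begin{align*}
\cE[s_l]=\sum_{l\neq0}s_{|l|}\bigl(|\hat\mu_l|^2-\mathbf 1_{\{k\text{ divides }l\}}\bigr),
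\qquad\cE_0=\cE[\sigma_l^2].
\end{align*}

\begin{lemma}\label{L5}
{\rm(a)} $\cE_0\geq6\pi^{-2}k^2\sigma_k^2D$. If $D>0$, then $\cE[\,|\sigma_l|\,]>0$.

{\rm(b)} $\cE[4^{-l}\sigma_l^2]\leq4^{-H}\cE_0$.

{\rm(c)} For fixed $p$ and $L$, as $k\to\infty$, uniformly in $\mu$,
\begin{align*}
\sum_{0<|l|\leq L}\sigma_l^2|\hat\mu_l|^2\leq(1+o(1))\,\cE_0 .
\end{align*}

{\rm(d)} For a bounded sequence $r_l\geq0$,
\begin{align*}
\cE[r_l\sigma_l^2]\geq-\frac{\pi^2}3\,\cE_0\sum_{m\geq1}m^2r_{mk}\frac{\sigma_{mk}^2}{\sigma_k^2}.
\end{align*}
\end{lemma}
{\bf Proof.} On $[0,2\pi]$ we have
$\sum_{l\neq0}l^{-2}e^{ilx}=\frac12(x-\pi)^2-\frac{\pi^2}6$. Average this over the
differences $x_{j+d}-x_j$, $1\leq j\leq k$, $0\leq d<k$. The terms linear in the
$\epsilon_j$ cancel, and we obtain Watson's identity
\begin{align}\label{wat}
\cE[l^{-2}]=D .
\end{align}
Next, for $t>0$ let
\begin{align*}
P_t(x)&=\sum_le^{-|l|t+ilx}=\frac{\sinh t}{\cosh t-\cos x},\\
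\Phi(x)&=\sum_{|j|<k}(k-|j|)e^{ijx}=\frac{\sin^2(kx/2)}{\sin^2(x/2)},\\
\Psi(t)&=\sum_{|j|<k}(k-|j|)e^{jt}=\frac{\sinh^2(kt/2)}{\sinh^2(t/2)}.
\end{align*}
The Fourier coefficient of $(\Psi(t)-\Phi)P_t$ of index $l\geq0$ is
\begin{align*}
b_l(t)=\sum_{|j|<k}(k-|j|)\bigl(e^{(j-l)t}-e^{-|j-l|t}\bigr)
=2\sum_{l<j<k}(k-j)\sinh\bigl((j-l)t\bigr).
\end{align*}
It vanishes for $l\geq k-1$, and $\Phi$ vanishes at the nonzero points of the
support of $\mu_k$. Hence
\begin{align}\label{LP}
\Psi(t)\,\cE[e^{-lt}]=\sum_{l\neq0}b_{|l|}(t)|\hat\mu_l|^2
+\frac1{k^2}\sum_{i\neq j}(\Phi P_t)(x_i-x_j).
\end{align}
The functions $b_l(t)$ and
\begin{align*}
P_t(x)\sinh t=(\cosh t+1)\,\frac{\cosh t-1}{\cosh t-\cos x}
\end{align*}
are nonnegative and nondecreasing in $t$. It follows that
\begin{align*}
\cE[e^{-lt}]=W(t)G(t),\qquad
W(t)=\frac1{\Psi(t)\sinh t}=\frac{\tanh(t/2)}{2\sinh^2(kt/2)},
\end{align*}
where $G$ is nonnegative and nondecreasing.

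All integrals in $t$ below are over $(0,\infty)$. By \eqref{sig} and the beta
integral, $|\sigma_l|=\int e^{-lt}\beta(t)\dd t$, where $\beta$ is a positive
multiple of $\sinh^p(t/2)$. So $\sigma_l^2=\int e^{-lt}\omega(t)\dd t$ with
\begin{align*}
\omega(t)=t\int_0^1\beta(ts)\beta(t-ts)\dd s .
\end{align*}
Since $e^{-Ht}\beta(t)$ increases, both $\omega(t)/t$ and $e^{-Ht}\omega(t)$
increase. Together with \eqref{wat} and $l^{-2}=\int te^{-lt}\dd t$, this gives
\begin{align*}
D=\int tWG\dd t,\qquad\cE[\,|\sigma_l|\,]=\int\beta WG\dd t,\qquad
\cE_0=\int\omega WG\dd t .
\end{align*}

(a) The second assertion is now clear. Chebyshev's inequality for the
nondecreasing functions $\omega/t$ and $G$, with the weight $tW$, gives
$\cE_0\geq D\int\omega W\big/\int tW$. From $\tanh(t/2)\leq t/2$ we get
$\int tW\leq\pi^2/(3k^3)$. From $W\geq(1-e^{-t})e^{-kt}$ we get, for $k\geq3$,
\begin{align*}
\int\omega W\dd t\geq\sigma_k^2-\sigma_{k+1}^2
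\geq\sigma_k^2\Bigl[1-\Bigl(\frac{k-1/2}{k+3/2}\Bigr)^2\Bigr]\geq\frac2k\,\sigma_k^2 .
\end{align*}

(b) The sequence $4^{-l}\sigma_l^2$ is the Laplace transform of
$\omega(t-\ln4)\mathbf 1_{\{t>\ln4\}}$, and this function is at most
$4^{-H}\omega(t)$.

(c) By \eqref{LP},
$\cE_0\geq\sum_{l\neq0}|\hat\mu_l|^2\int\omega\,b_{|l|}/\Psi$. We have
$b_l/\Psi\geq e^{-lt}-k^2/\Psi$, and $k^2/\Psi(t)\to0$ for each $t>0$. By Fatou's
lemma, $\liminf_k\int\omega\,b_l/\Psi\geq\sigma_l^2$.

(d) Drop the nonnegative terms in which $k$ does not divide $l$, and apply
\eqref{mk} and (a). \hfill$\square$

\begin{lemma}\label{L6}
Consider a sequence of exponents $p<2$, integers $k\geq3$ and $k$-networks $\mu$,
along which $p\to p_*\in(1,2]$ and both $f_\mu\to1$ and $f_k\to1$ uniformly. Let
$\cF\in\{\cS,\cM,\cR\}$, and let $w_l$ be the eigenvalues \eqref{diag} of its form
$Q^0=Q_1^\cF$ for the exponent $p_*$. Then
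\begin{align*}
\cF(\mu)-\cF(\mu_k)=\tfrac12\,\cE[w_l\sigma_l^2]+o(1)\,\cE_0 .
\end{align*}
\end{lemma}
{\bf Proof.} Rotate $\mu$ as above and put $\Delta=f_\mu-f_k$, $g=f_k-1$. By
\eqref{sg},
\begin{align}\label{g}
\|g\|_*\leq C\sum_{m\geq1}(mk)^{1/2}|\sigma_{mk}|\leq Ck^{1/2}|\sigma_k| .
\end{align}
Let $\psi\in C^{1/2}$ be even and $2\pi/k$-periodic. Then
\begin{align*}
\int\psi\Delta=\sum_{m\neq0}\hat\psi_{mk}\,\sigma_{mk}\,(\mathop{\rm Re}\hat\mu_{mk}-1).
\end{align*}
Bernstein's estimate $\sum_{L\leq l<2L}|\hat\psi_l|^2\leq C\|\psi\|_*^2/L$ and the
Cauchy--Schwarz inequality give
$\sum_{2^i\leq m<2^{i+1}}|\hat\psi_{mk}|\leq C\|\psi\|_*k^{-1/2}$ for every
$i\geq0$. By \eqref{mk}, \eqref{sg} and Lemma \ref{L5}(a),
\begin{align}\label{lin}
\Bigl|\int\psi\Delta\Bigr|\leq Ck^{3/2}|\sigma_k|D\,\|\psi\|_*\sum_{i\geq0}2^{i(1-p)}
\leq\frac{C\|\psi\|_*}{k^{1/2}|\sigma_k|}\,\cE_0 .
\end{align}
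Here we used $p_*>1$. The choice $\psi=g$ yields
\begin{align}\label{L2n}
\int\Delta^2=\cE_0-2\int g\Delta\leq C\cE_0 .
\end{align}

Taylor's formula reads
\begin{align*}
\cF(\mu)-\cF(\mu_k)=L_{f_k}(\Delta)+\int_0^1(1-t)\,Q_{f_k+t\Delta}(\Delta,\Delta)\dd t .
\end{align*}
By Lemma \ref{L3} and \eqref{L2n}, the integral equals
$\frac12Q^0(\Delta,\Delta)+o(1)\cE_0$. For the first term, and any
$\phi\in C(\TT)$, write
\begin{align*}
L_{f_k}(\phi)-L_1(\phi)-Q^0(\phi,g)=\int_0^1(Q_{1+tg}-Q^0)(\phi,g)\dd t=\int\psi\phi .
\end{align*}
By Lemma \ref{L3}, the function $\psi$ so defined satisfies
$\|\psi\|_*=o(1)\|g\|_*$. It is even and $2\pi/k$-periodic, because the three
terms on the left do not change when $\phi$ is reflected or shifted by $2\pi/k$.
Also $L_1(\Delta)=0$, since $\int\Delta=0$. Thus \eqref{g} and \eqref{lin} give
$L_{f_k}(\Delta)=Q^0(\Delta,g)+o(1)\cE_0$. Finally,
\begin{align*}
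2Q^0(\Delta,g)+Q^0(\Delta,\Delta)=Q^0(f_\mu-1,f_\mu-1)-Q^0(g,g)=\cE[w_l\sigma_l^2].
\end{align*}
\hfill$\square$

\medskip
We can now prove the theorems.

\medskip\noindent{\it Theorem \ref{T2}, parts {\rm(i)} and {\rm(iii)}.}
By Lemma \ref{L4}(a), $\cS$ is strictly convex in $f$ for every $p\in(1,2]$. Since
$L_1$ vanishes on functions of mean zero, $f=1$ is its unique minimizer among the
$f_\mu$ of mean one. For $p<2$ no $\sigma_l$ vanishes, so $\mu\mapsto f_\mu$ is
injective and $\cS$ is strictly convex in $\mu$. For even $k$, the measure $\mu_k$
is the average of two different rotations of $\mu_{k/2}$, whence
$\cS(\mu_k)<\cS(\mu_{k/2})$.

By \eqref{scale}, $\cS(tf)=\cS(f)-\frac2p\ln t$, so that $L^\cS_f(f)=-2/p$. By
definition $L^\cS_f(1)=-\cM(f)/4$. For $f=1$ this gives $\cM=8/p$. In general
convexity gives
\begin{align*}
\cS(1)\geq\cS(f)+L_f^\cS(1-f)=\cS(f)-\tfrac14\cM(f)+\tfrac2p,
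\end{align*}
which proves \eqref{MS}.

For (iii), Taylor's formula at $f=1$, Lemma \ref{L3} and \eqref{diag} give
\begin{align*}
\cS(\mu_k)-\cS(\mu_\infty)=(w+o(1))\sum_{m\geq1}\sigma_{mk}^2 ,
\end{align*}
and it remains to use $\sigma_l^2\sim B^2l^{-4\kappa-4}$.

\medskip\noindent{\it Theorem \ref{T1} and Theorem \ref{T2}{\rm(ii)}.}
If one of these statements fails, there are a criterion $\cF$ and a sequence of
triples $(p,k,\mu)$ with $D>0$ and $\cF(\mu)\leq\cF(\mu_k)$, of one of two kinds:

{\bf A}) $p=p_*<2$ is fixed, $k\to\infty$, and $\cF\in\{\cS,\cM\}$;

{\bf B}) $p\uparrow p_*=2$, the $k\geq3$ are arbitrary, and
$\cF\in\{\cS,\cM,\cR\}$.

In both cases $f_k\to1$ uniformly, by \eqref{sg}. Let $\cS_*$ be the value of
$\cS$ at $(p_*,1)$. We claim that
\begin{align}\label{loc}
\limsup\cS(\mu)\leq\cS_* .
\end{align}
For $\cF=\cS$ this follows from continuity, and for $\cF=\cM$ from continuity and
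\eqref{MS}. Let $\cF=\cR$. A density on the plane whose covariance has trace $V$
has entropy at most $\ln(\pi eV)$. For the density $q$ we have $\Ex V=\cR$ by
\eqref{rep}. Jensen's inequality gives $\cS\leq\ln(\pi e\cR)$. At $(p,f)=(2,1)$ we
have $\cR=2$ and $\cS_*=\ln(2\pi e)$, and \eqref{loc} follows again.

Next, $f_\mu\to1$ uniformly. Otherwise, for some $\eta\in(0,\frac12)$ and along a
subsequence, the segment from $1$ to $f_\mu$ contains a function $f'$ with
$\sup|f'-1|=\eta$. By convexity $f'$ also satisfies \eqref{loc}. A limit point of
$(p,f')$ then contradicts the uniqueness of the minimizer of $\cS$ for the
exponent $p_*$.

So Lemma \ref{L6} applies. By Lemma \ref{L4}(b), for a fixed $c>0$,
\begin{align*}
\cF(\mu)-\cF(\mu_k)=c\,\cE[\rho_l\sigma_l^2]+o(1)\,\cE_0,
\end{align*}
where the $\rho_l$ correspond to $p_*$. As $\cE_0>0$, we reach a contradiction
once we show that $\liminf\cE[\rho_l\sigma_l^2]/\cE_0>0$.

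In case {\bf A}) we have $\rho_l>0$ and $\rho_l\to1$, so that
$\theta=\inf_{l\geq1}\rho_l\in(0,1]$. Given $\eta>0$, choose $L$ with
$|\rho_l-1|\leq\eta$ for $l>L$. The difference $\rho_l-(1-\eta)$ is at least
$\theta-1$ for $l\leq L$ and lies in $[0,2\eta]$ for $l>L$. For $k>L$, parts (c)
and (d) of Lemma \ref{L5} and \eqref{sg} give
\begin{align*}
\cE[\rho_l\sigma_l^2]/\cE_0\geq1-\eta-(1-\theta)(1+o(1))-C\eta .
\end{align*}
The constant $C$ does not depend on $\eta$, so the lower limit is at least
$\theta$.

In case {\bf B}), Lemma \ref{L4}(c) gives $\rho_l=1-2\cdot4^{-l}+r_l$ with
$0\leq r_l\leq2\cdot4^{-l}$. We may assume $H\geq\frac34$. Since $k\geq3$, parts
(b) and (d) of Lemma \ref{L5} give
\begin{align*}
\cE[\rho_l\sigma_l^2]/\cE_0\geq1-2\cdot4^{-3/4}-\frac{2\pi^2}3\sum_{m\geq1}\frac{m^2}{64^m}
>1-\frac1{\sqrt2}-\frac19>\frac16 .
\end{align*}

\medskip\noindent{\it Theorem \ref{T3}.}
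Put $f_-=\min f_\mu$ and take $v$ with $\|v\|=2r+1$ and $\gamma(v)=f_-\|v\|^p$. No
disc of radius $r$ contains both $u$ and $u+v$. Hence, by \eqref{shift},
\begin{align*}
2\cP_r\geq\Ex\int\min\{q(u),q(u+v)\}\dd u=\Ex\min\{1,Z(v)\}\geq\mathbf P\{Z(v)\geq1\}.
\end{align*}
The last probability is $\exp\{-\frac18\gamma(v)(1+o(1))\}$, which proves the
lower bound.

For the upper bound fix a large $L$, and let $Y_v$ be the mass of the square
$v+[0,1)^2$ under $q$. List the points $v\in\mathbb Z^2$ with $\|v\|\leq Lr$ in
decreasing order of $Y_v$. Stop when the radius $\varrho$ of the smallest disc
containing the listed points first exceeds $r-2$, and let $Y$ be the last listed
mass. The earlier squares fit in a disc of radius $r$, so by \eqref{dec}
\begin{align*}
\cP_r\leq C(Lr)^2\,\Ex Y+Ce^{-c(Lr)^p}.
\end{align*}
The center of the smallest disc is a convex combination $\sum\pi_iv_i$ of at most
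three listed points on its boundary, and $Y\leq\prod Y_{v_i}^{\pi_i}$. The weights
are determined by the points, so there are $O(r^6)$ possible weighted systems.
Fix one of them. Since $\|v_i-v_j\|\leq2\varrho$ and
$\sum\pi_i\pi_j\|v_i-v_j\|^2=2\varrho^2$, the lognormal variable
$\Pi=\prod Z(v_i)^{\pi_i}$ satisfies
\begin{align*}
\ln\Ex\,\Pi=-\frac14\sum_{i,j}\pi_i\pi_j\gamma(v_i-v_j)\leq-2^{p-3}f_-\varrho^p .
\end{align*}
Moreover $|\Pi|_{1+\eta}\leq e^{C\eta(Lr)^p}\Ex\,\Pi$ and
$Y_v\leq Z(v)e^{V_0+V_v}$. H\"older's inequality, \eqref{osc} and summation over
the systems now give
\begin{align*}
\limsup_{r\to\infty}r^{-p}\ln\Ex Y\leq-2^{p-3}f_-+C\eta L^p .
\end{align*}
Let $\eta\to0$, with $L$ chosen so that $cL^p>2^{p-3}f_-$. This proves the limit
relation.

Finally, the signs in \eqref{sig} give
\begin{align*}
\min f_\mu\leq\int f_\mu(x+\pi)\,\mu({\rm d}x)=1-\sum_{l\neq0}|\sigma_l|\,|\hat\mu_l|^2,
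\end{align*}
whereas $\min f_k\geq1-\sum_{m\neq0}|\sigma_{mk}|$. Thus
$\min f_k-\min f_\mu\geq\cE[\,|\sigma_l|\,]$, which is positive for $D>0$ by
Lemma \ref{L5}(a). Theorems \ref{T1}--\ref{T3} are proved. \hfill$\square$

\section{Discussion}

The difference between smooth and cusp-type fronts is visible in \eqref{sig}. For
$p=2$ the function $\sigma$ has a single nonconstant harmonic. The limit
experiment then depends on the network only through $\hat\mu_1$, which explains
condition \eqref{tight}. For $p<2$ every harmonic matters. Two opposite detectors
measure the same coordinate twice, and in the cusp case a new direction is worth
more than such a repetition.

The gain concerns the constant and not the rate. It disappears as
$\kappa\to\frac12$, and by Theorem \ref{T2}(iii) the entropy of $k$ equiangular
lines is already within $O(k^{-4\kappa-4})$ of the isotropic optimum. By
\eqref{MS}, no finite network attains that optimum.

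The thresholds $\kappa_0$ and $k_0$ come from compactness and are not explicit. We
expect that $\mu_k$ minimizes $\cR$, $\cS$ and $\cM$ for all
$\kappa\in(0,\frac12)$ and all $k\geq3$, but we have not proved it. For $\cR$ the
obstacle is that we know neither its convexity nor the sign of its second
derivative at $\mu_\infty$ when $p$ is far from $2$.

The same question can be asked for the maximum likelihood estimator, for the
change-point model \cite{FKT}, whose limit is not Gaussian, and in three
dimensions. In the last case Lemma \ref{L5} would have to be replaced by an energy
inequality for lines in space.

\end{document}
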